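# Optimal approximation ratios for the bi-criteria weighted MAX-CUT problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given two non-negative weight functions on the edges of a graph, we look for one cut that is large for both, each criterion being compared with its own optimum. Angel, Bampis and Gourvès showed that some cut reaches half of both optima, and they obtained the ratio 0.439 in polynomial time. We give a deterministic polynomial-time algorithm with ratio exactly 1/2, which is best possible. Its exponent is very large, but a Monte Carlo version runs in linear time. For guarantees in expectation, we give a simple algorithm with ratio $0.62-\varepsilon$. We also identify a constant $\rho\in[0.62,0.6634]$ such that $\rho-\varepsilon$ is achievable in polynomial time, whereas $\rho+\varepsilon$ is not, assuming the Unique Games Conjecture and $\mathbf{NP}\ne\mathbf{RP}$. Finally, we obtain an expected ratio above 1/2 for every fixed number of criteria.

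*Keywords:* Multicriteria optimization; MAX-CUT; Approximation algorithm; Bounded independence; Semidefinite programming

## 1. Introduction

An instance of MAX-CUT is a graph $G=(V,E)$ with non-negative edge weights $w_{ij}$. Describing a cut by a vector $x\in\{-1,1\}^V$, one has to maximize

$$W(x)=\sum_{ij\in E}w_{ij}\,\frac{1-x_ix_j}{2}.$$

The algorithm of Goemans and Williamson [8] approximates this problem within 0.87856.

In the *bi-criteria* problem, a second weight function is given on the same graph. This article follows the *simultaneous approach*, in which a cut is compared with the *ideal point* formed by the two separate optima. In general, no cut attains this point.

Angel, Bampis and Gourvès [3] proved that there is always a cut reaching half of each optimum, and that 1/2 cannot be increased. Their construction starts from a maximum cut for each criterion. With approximate cuts instead, it gives the deterministic ratio 0.43928. They also obtained the ratio 0.54297 in expectation, showed that expected ratios cannot exceed 2/3, and asked whether 1/2 can be beaten in expectation with three or more criteria.

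Du et al. [7] extended the existence results to symmetric submodular functions. With $d$ criteria, the best expected ratio is $\beta_d=2^{d-1}/(2^d-1)$ if running time is ignored. Combined with [8], this gives $0.87856\,\beta_d$ in polynomial time. That is 0.5857 for two criteria, 0.502 for three, and less than 1/2 for four or more.

Other works use a different reference point. Bhangale, Kopparty and Sachdeva [5], and later Bhangale et al. [4], approximate a vector of targets that some cut is promised to attain. Their ratios are $1/2-\varepsilon$ and 0.878. Since only half of the ideal point is guaranteed to be attainable, applying these theorems to our problem gives at most 0.439. Kühn and Osthus [11] use the second moment of a random cut to separate almost half of the edges of several unweighted graphs. Some loss is unavoidable there, as shown by two complementary 5-cycles, an example they attribute to Rautenbach and Szigeti.

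Our main result is that the existence bound 1/2 is reached, with no loss, in deterministic polynomial time. Table 1 compares our guarantees with the best earlier ones known to us.

**Table 1.** Polynomial-time ratios with respect to the ideal point ($\varepsilon>0$ is any constant)

| Setting | Earlier | This article | Upper bound |
|---|---|---|---|
| Two criteria, deterministic | 0.43928 | $1/2$ | $1/2$ |
| Two criteria, in expectation | 0.5857 | $\rho-\varepsilon$, where $\rho\ge0.62$ | $\rho$ (conditional) |
| Fixed $d\ge3$, in expectation | $\max\{\frac12,\,0.87856\beta_d\}$ | $\frac12+\frac1\pi\arcsin\frac1{2^d-1}-\varepsilon$ | $\beta_d$ |

The conditional bound assumes $\mathbf{NP}\neq\mathbf{RP}$ and the Unique Games Conjecture [9]. A recent preprint [15] announces a proof of this conjecture, but we keep it as an explicit hypothesis.

Section 2 fixes the notation. Section 3 presents the deterministic algorithm, and Section 4 treats guarantees in expectation. Section 5 deals with more than two criteria, and Section 6 lists the remaining questions.

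## 2. Formalization and notation

The graph $G=(V,E)$ is simple and has $n$ vertices and $m$ edges. Every edge $e$ has a rational weight $w_e\ge0$ and a rational length $l_e\ge0$, whose sums over $E$ are $w(E)$ and $l(E)$. An edge $ij$ *belongs* to the cut $x$ if $x_i\ne x_j$. The total weight and length of these edges are $W(x)$ and $L(x)$, with maxima $OPTW$ and $OPTL$. Note that $w(E)/2\le OPTW\le w(E)$, and similarly for $l$.

A cut $x$ is $(\alpha,\beta)$-*approximate* if

$$W(x)\ge\alpha\,OPTW\quad\text{and}\quad L(x)\ge\beta\,OPTL.$$

A randomized algorithm is an $(\alpha,\beta)$-*expected* approximation algorithm if $\mathbb E[W(x)]$ and $\mathbb E[L(x)]$ satisfy these bounds.

We write $xy$ for the coordinatewise product of two cuts. An edge belongs to $xy$ when it belongs to exactly one of $x$ and $y$. This gives the inequality on which [3] is based:

$$W(x)+W(xy)\ge W(y).\tag{1}$$

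A random cut is *$k$-wise independent* if every set of at most $k$ of its coordinates is uniformly distributed. A list of cuts, with repetitions allowed, is $k$-wise independent if a uniformly chosen entry is. We use three known facts.

**(F1)** (Bonami's inequality, see [14, Chapter 9].) If $Y$ is a polynomial of degree at most $r$ in independent uniform signs, then $\mathbb E[Y^4]\le9^r\,\mathbb E[Y^2]^2$.

**(F2)** ([1].) For fixed $k$, a $k$-wise independent list of cuts can be built deterministically in time $n^{O(k)}$.

**(F3)** (Diakonikolas, Kane and Nelson [6, Theorem 1.1].) For every $\eta>0$ there is an integer $k(\eta)$, independent of $n$, with the following property. For every real polynomial $P$ of degree at most 2, the probability that $P(x)<0$ under any $k(\eta)$-wise independent distribution is within $\eta$ of its value under the uniform distribution.

## 3. A deterministic approximation algorithm

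We shall see that a constant fraction of all cuts are $(\frac12,\frac12)$-approximate. An algorithm must also recognize such a cut without knowing the optima. For this purpose, **Quantile-Cut** (Table 2) replaces $OPTW/2$ and $OPTL/2$ by thresholds read from a list of cuts. Set

$$\gamma=\frac1{4\cdot9^4}\quad\text{and}\quad\eta=\frac\gamma6 .$$

**Table 2.** The algorithm **Quantile-Cut**

| | |
|---|---|
| Input: | $G$ and two lists $\Omega,\Omega'$ of $N$ cuts |
| Step 1: | Let $j=\lfloor(\frac12+\eta)N\rfloor+1$ |
| Step 2: | Let $q_W$ and $q_L$ be the $j$th smallest values of $W$ and of $L$ on $\Omega$, counted with multiplicity |
| Step 3: | Let $\theta_W=\min\{q_W,w(E)/2\}$ and $\theta_L=\min\{q_L,l(E)/2\}$ |
| Step 4: | Return a cut $x\in\Omega'$ with $W(x)\ge\theta_W$ and $L(x)\ge\theta_L$ (any cut if there is none) |

**Theorem 1.** *Let $k=\max\{16,k(\eta)\}$, and let $\Omega=\Omega'$ be the $k$-wise independent list given by (F2). Then* **Quantile-Cut** *is a deterministic polynomial-time $(\frac12,\frac12)$-approximation algorithm for the bi-criteria weighted MAX-CUT problem.*

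The proof uses two lemmas. The first bounds the median of each criterion.

**Lemma 1.** *For a uniformly random cut $x$, we have $\Pr[W(x)<OPTW/2]\le\frac12$ and $\Pr[L(x)<OPTL/2]\le\frac12$.*

**Proof.** Let $y$ be optimal for $W$. By (1), the events $W(x)<OPTW/2$ and $W(xy)<OPTW/2$ are disjoint. They have the same probability because $xy$ is also uniform. The argument for $L$ is identical. □

A union bound leaves no room here. The second lemma creates some, by showing that the two failure events are never close to being complementary.

**Lemma 2.** *Let $x$ be a 16-wise independent random cut, and let $\theta_W\le w(E)/2$ and $\theta_L\le l(E)/2$. Then*

$$2\Pr[W(x)\ge\theta_W,\ L(x)\ge\theta_L]\ \ge\ \gamma+1-\Pr[W(x)<\theta_W]-\Pr[L(x)<\theta_L].$$

**Proof.** Let $p_+$ be the probability that both thresholds are reached, and $p_-$ the probability that neither is. By inclusion–exclusion,

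$$p_+-p_-=1-\Pr[W(x)<\theta_W]-\Pr[L(x)<\theta_L].$$

It therefore suffices to prove $p_++p_-\ge\gamma$.

There are finitely many cuts, so we can choose $a<\theta_W$ and $b<\theta_L$ such that no cut has weight in $[a,\theta_W)$ or length in $[b,\theta_L)$. Put

$$Z=(W(x)-a)(L(x)-b).$$

Then $p_++p_-=\Pr[Z>0]$. The variables $x_ix_j$, for $ij\in E$, have mean zero and are orthonormal. Hence

$$\mathbb E[Z]=\Big(\frac{w(E)}2-a\Big)\Big(\frac{l(E)}2-b\Big)+\frac14\sum_{e\in E}w_el_e>0.$$

We finish with a standard fourth moment argument (see, for example, [2]). Let $Y=Z-\mathbb E[Z]$. If $\mathbb E[Y^2]=0$, then $Z>0$ with probability 1. Otherwise, note that $Y$ has degree at most 4, so its first four moments are the same as under the uniform distribution. By Hölder's inequality and (F1),

$$\mathbb E[|Y|]^2\ge\frac{\mathbb E[Y^2]^3}{\mathbb E[Y^4]}\ge\frac{\mathbb E[Y^2]}{9^4}.$$

Since $\mathbb E[Y]=0$, the Cauchy–Schwarz inequality gives

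$$\mathbb E[|Y|]^2=4\,\mathbb E[\max\{Y,0\}]^2\le4\,\mathbb E[Y^2]\Pr[Y>0].$$

Thus $\Pr[Z>0]\ge\Pr[Y>0]\ge\gamma$. □

**Proof of Theorem 1.** Since $k$ is an absolute constant, the running time is polynomial.

The polynomial $W(x)-OPTW/2$ has degree at most 2. By Lemma 1 and (F3), at most $(\frac12+\eta)N$ entries of $\Omega$ have weight below $OPTW/2$. This number is less than $j$, so $q_W\ge OPTW/2$. Moreover $w(E)\ge OPTW$, and the same reasoning applies to $L$. Therefore

$$\theta_W\ge OPTW/2\quad\text{and}\quad\theta_L\ge OPTL/2.\tag{2}$$

So every cut passing the test of Step 4 is $(\frac12,\frac12)$-approximate.

It remains to show that some entry passes. At most $j-1\le(\frac12+\eta)N$ entries have weight below $\theta_W$, and at most $j-1$ have length below $\theta_L$. By Lemma 2, the fraction of entries that pass is at least $(\gamma-2\eta)/2>0$. □

With random lists, (F3) is not needed and the algorithm becomes linear.

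**Corollary 1.** *A uniformly random cut is $(\frac12,\frac12)$-approximate with probability at least $\gamma/2$. For $0<\delta\le\frac12$, such a cut can be found with probability at least $1-\delta$ using $O((n+m)\log(1/\delta))$ arithmetic operations.*

**Proof.** The first claim follows from Lemmas 1 and 2 with the thresholds $OPTW/2$ and $OPTL/2$.

For the second, fill $\Omega$ and $\Omega'$ with independent uniform cuts. The Dvoretzky–Kiefer–Wolfowitz inequality [12] states that the empirical distribution function of $N$ independent samples is everywhere within $\eta$ of the true one, except with probability at most $2e^{-2\eta^2N}$.

Suppose this holds on $\Omega$ for both $W$ and $L$. Then (2) follows as before, and a uniform cut misses each threshold with probability at most $\frac12+2\eta$. By Lemma 2, each entry of $\Omega'$ passes with probability at least $(\gamma-4\eta)/2=\eta$.

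The total failure probability is thus at most $4e^{-2\eta^2N}+e^{-\eta N}$, and $N=O(\log(1/\delta))$ suffices. Each cut is generated and evaluated in $O(n+m)$ operations, and Step 2 uses linear-time selection. □

It was asked in [3] what can be achieved with different ratios for the two criteria. A variant of the triangle used there shows that Theorem 1 dominates every deterministic guarantee with two positive ratios.

**Proposition 1.** *If $\alpha,\beta>0$ and $\max\{\alpha,\beta\}>\frac12$, then some instance has no $(\alpha,\beta)$-approximate cut.*

**Proof.** By symmetry, assume $\alpha>\frac12$. Give the edges of a triangle the weights $1,1,0$ and the lengths $0,0,1$. Then $OPTW=2$ and $OPTL=1$. A cut of weight greater than 1 contains the first two edges and not the third, so its length is 0. □

## 4. A randomized approximation algorithm

For unit vectors $u,u'$, let $\Delta(u,u')=(1-u\cdot u')/2$. The semidefinite relaxation of [8] is

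$$SDP(w)=\max\Big\{\sum_{ij\in E}w_{ij}\,\Delta(u_i,u_j):\ u_i\text{ unit vectors}\Big\}\ \ge\ OPTW.$$

*Hyperplane rounding* takes $x_i$ to be the sign of the inner product of $u_i$ with a common standard Gaussian vector. It separates $i$ and $j$ with probability $h(\Delta(u_i,u_j))$ [8], where

$$h(s)=\frac12+\frac{\arcsin(2s-1)}\pi.$$

The function $h$ is increasing on $[0,1]$ and concave on $[0,\frac12]$. Its inverse is $\sigma(z)=\sin^2(\pi z/2)$.

We describe the algorithms with exact real numbers. As usual, finite precision costs an arbitrarily small amount, which is absorbed in $\varepsilon$.

The algorithm **Mixed-Rounding** is given in Table 3. The cuts $R,S,T$ play the same roles as in [3]. The improvement comes from analyzing them edge by edge, together with a fourth cut that rounds both relaxations at once.

**Table 3.** The algorithm **Mixed-Rounding**

| | |
|---|---|
| Input: | $G$ |
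| Step 1: | Compute optimal vectors $(u_i)$ for $SDP(w)$ and $(v_i)$ for $SDP(l)$ |
| Step 2: | Obtain $R$ from $(u_i)$ and $S$ from $(v_i)$ by independent hyperplane roundings, and let $T=RS$ |
| Step 3: | Obtain $U$ by hyperplane rounding of the concatenated vectors $(u_i,v_i)/\sqrt2$ |
| Step 4: | Return $R,S,T,U$ with respective probabilities $0.22,\ 0.22,\ 0.38,\ 0.18$ |

**Theorem 2.** *For every $\varepsilon>0$,* **Mixed-Rounding** *is a polynomial-time $(0.62-\varepsilon,0.62-\varepsilon)$-expected approximation algorithm for the bi-criteria weighted MAX-CUT problem.*

**Proof.** Fix an edge $ij$, and let $s\ge t$ be the two numbers $\Delta(u_i,u_j)$ and $\Delta(v_i,v_j)$. Put $p=h(s)$, $q=h(t)$ and $y=1-p$, so that $s=1-\sigma(y)$. The edge belongs to the returned cut with probability

$$\Phi=0.22(p+q)+0.38(p+q-2pq)+0.18\,h\Big(\frac{s+t}2\Big).$$

By linearity of expectation, it suffices to prove $\Phi\ge0.62s$. Since $\sigma(z)/z^2$ decreases on $(0,1]$, we have

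$$\sigma(z)\ge z^2\ \text{ on }[0,1],\qquad\sigma(z)\ge2z^2\ \text{ on }[0,\tfrac12],\qquad\sigma(z)\ge\tfrac73z^2\ \text{ on }[0,\tfrac14].\tag{3}$$

We distinguish three cases.

*Case 1: $s\le\frac12$.* Here $s\le p\le\frac12$ and $p+q-2pq\ge p$. Also $h(\frac{s+t}2)\ge\frac s2$. Hence $\Phi\ge0.69s$.

*Case 2: $t\ge\frac12$.* We first show that

$$h\Big(\frac{s+t}2\Big)\ge\frac{p+3q}4.\tag{4}$$

Let $A=\pi(2-p-q)/2$ and $D=\pi(p-q)/2$, so that $0\le D\le A\le\pi/2$. We have $s+t-1=\cos A\cos D$, so (4) is equivalent to $\cos A\cos D\ge\cos(A+D/2)$. The difference of the two sides equals

$$2\sin\frac D4\Big(\sin A\cos\frac D4-\cos A\sin\frac{3D}4\Big).$$

It is non-negative because $\sin A\ge\sin\frac{3D}4\ge0$ and $\cos\frac D4\ge\cos A\ge0$. This proves (4), and so

$$\Phi\ge\Psi(q):=0.22(p+q)+0.38(p+q-2pq)+0.045(p+3q).$$

As $\Psi$ is affine and $q\in[\frac12,p]$, we only have to check the endpoints. First,

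$$\Psi(p)=0.62p+0.76py\ge0.62(1-y^2)\ge0.62s.$$

Second,

$$\Psi(\tfrac12)-0.62s=0.0125-0.265y+0.62\,\sigma(y).$$

For $y\le\frac14$, this is at least $0.0125-0.265y+1.44y^2$ by (3), and this quadratic has negative discriminant. For $\frac14\le y\le\frac12$, it is at least $0.0125+y(1.24y-0.265)>0$.

*Case 3: $t\le\frac12\le s$.* We use the bound

$$h(r)\ge0.1635+\tfrac23r\qquad\text{for }\tfrac14\le r\le1.\tag{5}$$

On $[\frac14,\frac12]$, concavity gives $h(r)\ge\frac16+\frac23r$. For $r\ge\frac12$, put $z=2r-1$ and $c=\pi/3-1$. From $\arcsin z\ge z+z^3/6$ we get

$$h(r)-\tfrac23r\ \ge\ \frac16-\frac{cz-z^3/6}\pi\ \ge\ \frac16-\frac{(2c)^{3/2}}{3\pi}\ >\ 0.1635,$$

which proves (5).

Let $\kappa=0.76p-0.6=0.16-0.76y$. Using (5) and $t=\sigma(q)\ge2q^2$, we obtain

$$\Phi-0.62s\ \ge\ 0.0294+0.6p-0.56s+0.12q^2-\kappa q.\tag{6}$$

Suppose that $\kappa\le0$, so that $p<0.79$. The function $\sigma$ is concave on $[\frac12,1]$, and its tangent at $\frac34$ gives $s\le0.021+1.111p$. The right side of (6) is then at least $0.01764-0.02216p>0$.

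Suppose that $\kappa>0$, so that $y<0.22$. We have $s\le1-\frac73y^2$ and $0.12q^2-\kappa q\ge-\kappa^2/0.48$. The right side of (6) is then at least

$$\frac{0.0482-0.28y+0.31y^2}3.$$

This expression decreases on $[0,0.22]$ and is positive at $0.22$. □

The ratio 0.62 also exceeds the guarantee $(\sqrt5-1)/2$ obtained in [3] when an exact MAX-CUT algorithm is available.

### 4.1. Discussion: the best expected ratio

In view of Theorem 1, one may hope to reach the existence bound 2/3 in polynomial time as well. The relevant quantity turns out to be

$$\rho=\inf\ \frac{\max_x\,(W(x)+L(x))}{SDP(w)+SDP(l)},$$

where the infimum is over all instances with $w(E)+l(E)>0$. By continuity, it does not matter whether real weights are allowed.

**Proposition 2.** *We have $0.62\le\rho\le6(5-\sqrt5)/25<0.6634$.*

**Proof.** The lower bound follows by summing the inequality $\Phi\ge0.62s$ over the edges, with coefficients $w_e+l_e$.

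For the upper bound, let $w$ and $l$ be the indicators of two complementary 5-cycles in $K_5$. Every cut has $W+L\le6$. Placing consecutive vertices of a cycle at angle $4\pi/5$ in the plane shows that each relaxation has value at least $5(5+\sqrt5)/8$. □

A *unique game* is a bipartite graph with a permutation $\pi_{ab}$ of $\{1,\dots,M\}$ on each edge $(a,b)$. A labeling $\lambda$ of the vertices satisfies this edge if $\pi_{ab}(\lambda(b))=\lambda(a)$. The *value* of the game is the largest fraction of edges satisfied by a labeling. The Unique Games Conjecture [9] states that for every $\xi>0$ there is an $M$ for which it is **NP**-hard to distinguish value at least $1-\xi$ from value at most $\xi$.

**Theorem 3.** *Fix $\varepsilon>0$.*

*(i) The bi-criteria weighted MAX-CUT problem has a polynomial-time $(\rho-\varepsilon,\rho-\varepsilon)$-expected approximation algorithm.*

*(ii) Under the Unique Games Conjecture, it has no polynomial-time $(\rho+\varepsilon,\rho+\varepsilon)$-expected approximation algorithm unless $\mathbf{NP}=\mathbf{RP}$.*

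Part (i) adapts the rounding method of Raghavendra and Steurer [17]. Part (ii) adapts the reductions of Khot et al. [10] and Raghavendra [16]. The change is that one instance has to encode two different good cuts, one for each criterion.

**Proof of (i).** Let $r=\lceil2/\varepsilon^2\rceil$. Let $\mathcal N$ be a finite set of rational unit vectors in $\mathbb R^r$ such that every unit vector is within distance $\varepsilon$ of $\mathcal N$. Consider the complete graph on $\mathcal N\times\mathcal N$. For the edge $e$ joining $(u,v)$ and $(u',v')$, put

$$b_e=\max\{\Delta(u,u'),\Delta(v,v')\}.$$

We claim that some random cut of this graph contains each edge $e$ with probability at least $\rho b_e$. Otherwise, the convex hull of the edge incidence vectors of cuts can be strictly separated from $\{z:z\ge\rho b\}$. This gives weights $c_e\ge0$ for which every cut has value less than $\rho\sum_ec_eb_e$. Write $c=w+l$, assigning $c_e$ to $w$ if the first term attains the maximum in $b_e$, and to $l$ otherwise. Then $\sum_ec_eb_e\le SDP(w)+SDP(l)$, which contradicts the definition of $\rho$.

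Such a random cut is found by a linear program of constant size, which maximizes the factor in front of $b$. The value of $\rho$ need not be known.

Given an instance, compute $(u_i)$ and $(v_i)$ as in Table 3. Multiply these vectors by a matrix $\Pi$ with $r$ rows and independent $N(0,1/r)$ entries. Normalize the images and replace them by nearest points $\bar u_i,\bar v_i\in\mathcal N$. Independently, draw the random cut above, and put each vertex $i$ on the side of $(\bar u_i,\bar v_i)$.

For unit vectors $u,u'$, the variable $\Pi u\cdot\Pi u'$ has mean $u\cdot u'$ and variance at most $2/r\le\varepsilon^2$. Normalization changes it by at most

$$\big|1-\|\Pi u\|\,\|\Pi u'\|\big|\le\big|1-\|\Pi u\|^2\big|+\big|1-\|\Pi u'\|^2\big|,$$

whose expectation is at most $2\varepsilon$. Moving to $\mathcal N$ changes it by at most $2\varepsilon$ more. Hence $\mathbb E[\Delta(\bar u_i,\bar u_j)]\ge\Delta(u_i,u_j)-\frac52\varepsilon$, and

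$$\mathbb E[W]\ge\rho\big(SDP(w)-\tfrac52\varepsilon\,w(E)\big)\ge(\rho-5\varepsilon)\,OPTW.$$

The same holds for $L$. Rescaling $\varepsilon$ proves (i). □

Part (ii) needs one more known fact. Let $\Sigma=\{-1,1\}^2$ carry the uniform measure, and write the $p$th coordinate of $z\in\Sigma^M$ as $(z_p^1,z_p^2)$. Every function $g:\Sigma^M\to\mathbb R$ is a polynomial $Q_g$ in the $M$ triples $(z_p^1,z_p^2,z_p^1z_p^2)$, where each monomial uses at most one entry of each triple.

The *influence* of coordinate $p$ is $\mathrm{Inf}_p(g)=\mathbb E[\mathrm{Var}_{z_p}g]$. It is a convex function of $g$. Let $N_\delta f(z)$ be the expected value of $f$ after each coordinate of $z$ is independently resampled with probability $\delta$. The operator $N_\delta$ multiplies monomials of degree $j$ by $(1-\delta)^j$. So for $|f|\le1$,

$$\sum_p\mathrm{Inf}_p(N_\delta f)\le\max_{j\ge0}\,j(1-\delta)^{2j}\le1/\delta.\tag{7}$$

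**(F4)** (The invariance principle of Mossel, O'Donnell and Oleszkiewicz [13, Section 3].) For every $\delta\in(0,1)$ there is a $\tau\in(0,1)$, independent of $M$, with the following property. Let $f:\Sigma^M\to[-1,1]$, and suppose that all influences of $g=N_\delta f$ are at most $\tau$. If $\Gamma$ consists of $3M$ independent standard Gaussian variables, then the expected squared distance from $Q_g(\Gamma)$ to $[-1,1]$ is at most $\delta^2$.

**Proof of (ii).** By the definition of $\rho$, we can fix an instance with $w(E)+l(E)=1$, and rational unit vectors $u_i,v_i$, such that

$$\mu:=\max_x\,(W(x)+L(x))<(\rho+\varepsilon)c,\qquad\text{where }c=\sum_{ij\in E}\big(w_{ij}\Delta(u_i,u_j)+l_{ij}\Delta(v_i,v_j)\big)\le1.$$

Choose a rational $\delta>0$ with $(\rho+\varepsilon)(c-4\delta)>\mu+3\delta$. Take $\tau$ from (F4), and let $0<\xi<\delta^2\tau^2/4$. Consider a unique game with the corresponding number $M$ of labels.

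*The construction.* For $ij\in E$, define a distribution $\mathcal D_{ij}$ on pairs $z,z'\in\Sigma^M$ as follows. For every $p$, the signs $(z_p^1,z_p'^1)$ are uniform with correlation $u_i\cdot u_j$, and the signs $(z_p^2,z_p'^2)$ are uniform with correlation $v_i\cdot v_j$. These $2M$ pairs of signs are independent.

The new graph has a vertex $(b,z)$ for each right vertex $b$ of the game and each $z\in\Sigma^M$. Write $(z\circ\pi)_p=z_{\pi(p)}$. For $ij\in E$, consider the following experiment.

1. Choose a uniform edge $(a,b)$ of the game, and then a uniform edge $(a,b')$ incident to $a$.
2. Draw $(z,z')$ from $\mathcal D_{ij}$. Independently resample each coordinate of $z$ and of $z'$ with probability $\delta$.
3. Output the vertices $(b,z\circ\pi_{ab})$ and $(b',z'\circ\pi_{ab'})$.

The weight of a pair of vertices is the sum, over $ij\in E$, of $w_{ij}$ times the probability that this experiment outputs the pair. Lengths are defined in the same way from $l$. Loops belong to no cut and are discarded. The construction takes polynomial time, and its objectives satisfy $W'+L'\le1$.

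*Games of value at least $1-\xi$.* Let $\lambda$ be an optimal labeling, and consider the cut $(b,z)\mapsto z^1_{\lambda(b)}$. With probability at least $1-2\xi-2\delta\ge1-4\delta$, both chosen edges are satisfied and coordinate $\lambda(a)$ is resampled in neither string. Conditioned on this event, the output pair is separated with probability $\Delta(u_i,u_j)$. For the cut $(b,z)\mapsto z^2_{\lambda(b)}$, the corresponding probability is $\Delta(v_i,v_j)$. Hence

$$OPTW'+OPTL'\ge c-4\delta.\tag{8}$$

*Games of value at most $\xi$.* We claim that every cut $x$ satisfies

$$W'(x)+L'(x)\le\mu+2\delta.\tag{9}$$

Let $f_b(z)=x_{(b,z)}$, and let $f_a(z)$ be the average of $f_b(z\circ\pi_{ab})$ over the edges incident to $a$. Put $g_a=N_\delta f_a$ and $g_b=N_\delta f_b$. Then $W'(x)+L'(x)=\mathbb E_a[\mathrm{val}(g_a)]$, where $a$ is distributed as in the experiment and

$$\mathrm{val}(g)=\sum_{ij\in E}(w_{ij}+l_{ij})\,\frac{1-\mathbb E_{\mathcal D_{ij}}[g(z)g(z')]}2 .$$

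Suppose that all influences of $g=g_a$ are at most $\tau$. For $i\in V$, let $\Gamma_i$ consist of the triples

$$\big(X_p\cdot u_i,\ \ X'_p\cdot v_i,\ \ X''_p\cdot(u_i\otimes v_i)\big),\qquad p=1,\dots,M,$$

where all $X_p,X_p',X_p''$ are independent standard Gaussian vectors. Each $\Gamma_i$ has independent standard Gaussian entries. The cross-covariance matrix of the $p$th triples of $\Gamma_i$ and $\Gamma_j$ is diagonal, with entries

$$u_i\cdot u_j,\qquad v_i\cdot v_j,\qquad(u_i\cdot u_j)(v_i\cdot v_j).$$

The same is true for the triples of $z$ and $z'$ under $\mathcal D_{ij}$. So the variables $Y_i=Q_g(\Gamma_i)$ satisfy $\mathbb E[Y_iY_j]=\mathbb E_{\mathcal D_{ij}}[g(z)g(z')]$ and $\mathbb E[Y_i^2]\le1$.

Let $\bar Y_i$ be the point of $[-1,1]$ nearest to $Y_i$. By (F4) and the Cauchy–Schwarz inequality, $|\mathbb E[Y_iY_j]-\mathbb E[\bar Y_i\bar Y_j]|\le2\delta$. The polynomial $W+L$ is multilinear, so it is at most $\mu$ on all of $[-1,1]^V$. Evaluating it at $\bar Y$ gives $\mathrm{val}(g)\le\mu+\delta$.

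Now assume that (9) fails. Since $\mathrm{val}(g_a)\le1$ always, with probability at least $\delta$ the function $g_a$ has a coordinate $p$ of influence greater than $\tau$. Label each such $a$ by such a $p$. By convexity, and since influences are at most 1, at least a fraction $\tau/2$ of the edges $(a,b)$ incident to $a$ satisfy

$$\mathrm{Inf}_{\pi_{ab}^{-1}(p)}(g_b)\ge\tau/2.$$

By (7), each $g_b$ has at most $2/(\tau\delta)$ coordinates of influence at least $\tau/2$. Label $b$ by a uniformly random one of them, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $\delta\cdot\frac\tau2\cdot\frac{\tau\delta}2>\xi$. This contradiction proves (9).

*Conclusion.* Run a $(\rho+\varepsilon,\rho+\varepsilon)$-expected approximation algorithm on the new instance. If the game has value at least $1-\xi$, then (8) gives $\mathbb E[W'+L']>\mu+3\delta$. As $W'+L'\le1$, the output has $W'+L'>\mu+2\delta$ with probability at least $\delta$. If the game has value at most $\xi$, this never happens, by (9). A constant number of repetitions therefore solves an **NP**-hard problem with one-sided error. □

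## 5. The multi-criteria MAX-CUT problem

Consider now $d\ge2$ non-negative weight functions $w^1,\dots,w^d$. For $d\ge3$, no positive deterministic ratio is possible [3], so we only consider expectations.

The ratio $\beta_d=2^{d-1}/(2^d-1)$ of [7] is obtained by multiplying optimal cuts over a random non-empty set of criteria. We perform this operation on the semidefinite solutions, before rounding. This answers the question of [3] for every $d$.

**Theorem 4.** *For every fixed $d\ge2$ and $\varepsilon>0$, there is a randomized polynomial-time algorithm whose expected ratio on each of the $d$ criteria is at least*

$$h(\beta_d)-\varepsilon=\frac12+\frac1\pi\arcsin\frac1{2^d-1}-\varepsilon.$$

**Proof.** Let $(u_i^k)_{i\in V}$ be optimal for $SDP(w^k)$, and define

$$C_{ij}=\frac{\prod_{k=1}^d(1+u_i^k\cdot u_j^k)-1}{2^d-1}.$$

The matrix $C$ is the average, over non-empty sets $I\subseteq\{1,\dots,d\}$, of the Gram matrices of the unit vectors $\bigotimes_{k\in I}u_i^k$. It is therefore the Gram matrix of some unit vectors $(v_i)$. The algorithm computes these vectors from $C$ and applies hyperplane rounding.

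Fix an edge $ij$ and let $s_k=\Delta(u_i^k,u_j^k)$. Then

$$\Delta(v_i,v_j)=\beta_d\Big(1-\prod_{k=1}^d(1-s_k)\Big)\ge\beta_d\max_ks_k.$$

The derivative of $\sigma(z)/z$ has the sign of $\pi z-\tan(\pi z/2)$, which is positive on $(0,\frac23]$. Hence $h(s)/s$ decreases on $(0,\frac34]$. Since $\beta_d\le\frac23$, for every $k$ the edge is cut with probability at least $h(\beta_ds_k)\ge h(\beta_d)s_k$. Multiplying by $w^k_{ij}$ and summing over the edges completes the proof. □

For three and four criteria, this gives the ratios 0.5456 and 0.5212.

For completeness, here is an instance that gives the known upper bound $\beta_d$. Take the complete graph on $\{0,1\}^d$. If two vertices differ in exactly $r$ coordinates, give their edge weight $1/r$ in each of the corresponding $r$ criteria, and weight 0 in the others. The $k$th coordinate cut contains all the weight of criterion $k$, so the optima sum to $\binom{2^d}2$. The $d$ values of a single cut sum to its number of edges, which is at most $4^{d-1}$. No expected ratio can therefore exceed

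$$\frac{4^{d-1}}{\binom{2^d}{2}}=\beta_d=\frac12+\frac1{2(2^d-1)}.$$

Thus, up to $\varepsilon$, Theorem 4 obtains at least a fraction $2/\pi$ of the largest possible gain over 1/2.

## 6. Concluding remarks

For two criteria, polynomial time costs nothing in the deterministic ratio. In expectation, under the hypotheses of Theorem 3, it lowers the threshold from 2/3 to $\rho$.

Several questions remain. The exponent in Theorem 1 is very large because of (F3), and the constant hidden in Corollary 1 is large too. A practical deterministic algorithm with ratio 1/2 would be of interest. The constant $\rho$ is characterized as an infimum, but we only locate it between 0.62 and 0.6634. Finally, we have not treated the bi-criteria MAX-$k$-CUT problem of [3] for $k\ge3$.

## References

[1] N. Alon, L. Babai, A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, J. Algorithms 7 (1986) 567–583.

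[2] N. Alon, G. Gutin, M. Krivelevich, Algorithms with large domination ratio, J. Algorithms 50 (2004) 118–131.

[3] E. Angel, E. Bampis, L. Gourvès, Approximation algorithms for the bi-criteria weighted MAX-CUT problem, Discrete Appl. Math. 154 (2006) 1685–1692.

[4] A. Bhangale, S. Khot, S. Kopparty, S. Sachdeva, D. Thiruvenkatachari, Near-optimal approximation algorithm for simultaneous Max-Cut, in: Proceedings of SODA, 2018; arXiv:1801.04497.

[5] A. Bhangale, S. Kopparty, S. Sachdeva, Simultaneous approximation of constraint satisfaction problems, in: Proceedings of ICALP, 2015; arXiv:1407.7759.

[6] I. Diakonikolas, D.M. Kane, J. Nelson, Bounded independence fools degree-2 threshold functions, in: Proceedings of FOCS, 2010; arXiv:0911.3389.

[7] D. Du, Y. Li, N. Xiu, D. Xu, Simultaneous approximation of multi-criteria submodular function maximization, J. Oper. Res. Soc. China 2 (2014) 271–290.

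[8] M.X. Goemans, D.P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, J. ACM 42 (1995) 1115–1145.

[9] S. Khot, On the power of unique 2-prover 1-round games, in: Proceedings of STOC, 2002, pp. 767–775.

[10] S. Khot, G. Kindler, E. Mossel, R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, SIAM J. Comput. 37 (2007) 319–357.

[11] D. Kühn, D. Osthus, Maximizing several cuts simultaneously, Combin. Probab. Comput. 16 (2007) 277–283.

[12] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Ann. Probab. 18 (1990) 1269–1283.

[13] E. Mossel, R. O'Donnell, K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, Ann. of Math. 171 (2010) 295–341.

[14] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

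[15] OpenAI, The Unique Games Theorem, preprint, September 2026, github.com/openai/math.

[16] P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, in: Proceedings of STOC, 2008, pp. 245–254.

[17] P. Raghavendra, D. Steurer, How to round any CSP, in: Proceedings of FOCS, 2009, pp. 586–594.
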